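\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\hp}{\mathsf{H}}
\newcommand{\RZ}{\mathbb{R}}
\newcommand{\CZ}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\mean}[1]{\big\langle #1\big\rangle}
\newcommand{\wb}{\overline{w}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\Ed}{E_{\mathrm d}}
\newcommand{\Dd}{D_{\mathrm d}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{coroll}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{Asymptotically Optimal Output Regulation for Under-Actuated Nonlinear Systems of Uniform Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
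\maketitle

\begin{abstract}
We ask how accurately a nonlinear plant can track when it has too few inputs to track exactly. First we consider smooth control-affine plants near an equilibrium. We assume a uniform relative degree, no imaginary invariant zeros and a weak form of stabilizability. We find the exact limit of the normalized optimal cost as the amplitude of quasi-periodic exogenous signals tends to zero and the input weight vanishes at a critical rate. The limit is given by the costate equations of the linear theory together with a matrix inequality. For relative degree one, and for mechanical plants of relative degree two, this yields the small-signal optimum under every fixed input power budget. If the linearization is stabilizable, we obtain an explicit threshold for the input weight. Above it, the linear design is asymptotically optimal. Below it, vibrations remove a fixed fraction of the error power, however small the signals are. Finally, we consider mechanical plants that stay near a configuration reference of any size. If vibrations can produce every unactuated force, the least root-mean-square error under a large input budget $U$ is $(c+o(1))/U$, and we determine $c$.
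\end{abstract}

\section{Introduction}
A plant with fewer inputs than regulated outputs cannot follow most references. For linear plants, Bernhard and Adamy \cite{BA} found the most accurate stationary behavior. They added a costate to the regulator equations and showed that the solution is the limit of linear quadratic tracking as the input weight vanishes. The applications behind their question, such as underwater vehicles, are nonlinear.

In exact regulation, the linear part of a smooth solution of the nonlinear regulator equations solves the linear ones \cite{IB}. One therefore expects the linear optimum to be correct to leading order for small signals. This expectation is wrong. Consider
\begin{equation}\label{eq_ex}
\dot x_1=u_1,\quad \dot x_2=u_2,\quad \dot x_3=-x_3+x_1u_2-x_2u_1
\end{equation}
with error $e=(x_1,x_2,x_3-\delta)$. In the linearization, $x_3$ cannot be moved, and the least error power is $\delta^2$. Now let $(x_1,x_2)$ run with speed $U$ around a circle of radius $\delta U/(1+U^2)$. The error power becomes $\delta^2/(1+U^2)$. The state tends to zero with $\delta$, but the relative gain does not.

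This paper determines what replaces the linear optimum.

\subsection{Problem Formulation and Main Contribution}
We study smooth systems
\begin{equation}\label{eq_sys}
\dot x=f(x,w)+g(x,w)u,\quad e=h(x,w),\quad \dot w=\Ab w
\end{equation}
with state $x\in\RZ^n$, input $u\in\RZ^m$ and error $e\in\RZ^p$, where $p>m$. Except in Section~\ref{sec_mech}, $f(0,0)=0$ and $h(0,0)=0$. References and disturbances are generated by $w=\delta\wb$, where $\wb(t)=\exp(\Ab t)\wb_0$ is fixed and $\delta>0$ is the amplitude.

We write $\mean{\varphi}=\limsup_{T\to\infty}\frac1T\int_0^T\varphi\,dt$. Fix $\rho>0$. A solution of \eqref{eq_sys} is \emph{admissible} if $u$ is locally square integrable and $|x(t)|\le\rho$ for all $t\ge0$. Its initial state is free, and it need not be stationary.

\begin{problem}[Tracking under a power budget]\label{pb_budget}
Find, over all admissible solutions,
\[
\cE(\delta,U)=\inf\big\{\mean{|e|^2}:\ \mean{|u|^2}\le U^2\big\}.
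\]
\end{problem}

\begin{problem}[Tracking with a cheap input]\label{pb_cheap}
Find, over all admissible solutions,
\[
P(\delta,\epsilon)=\inf\mean{|e|^2+\epsilon|u|^2}.
\]
\end{problem}

Positive definite weights are covered by rescaling $e$ and $u$. Our \textbf{main contributions} are the following.
\begin{enumerate}
\item Let the plant have uniform relative degree $r$, no imaginary invariant zeros and a stabilizability property, and let $\wb$ be quasi-periodic (Assumptions~\ref{as_exo}--\ref{as_stab}). We find the limit of $P(\delta,\kappa\delta^{2r/j})/\delta^2$ as $\delta\to0$ for every $\kappa>0$, and we construct controls that approach it. Here $j$ is an integer read from a normal form. We have $j=r$ if $r=1$, and for mechanical plants with $r=2$. In these cases we obtain the limit of $\cE(\delta,U)/\delta^2$ for every fixed $U>0$.
\item If the linearization is also stabilizable, the gain over the linear optimum is a squared distance to a convex set. The costate of \cite{BA} decides for which $\kappa$ this gain is positive.
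\item For mechanical plants whose whole configuration is regulated, we allow references of any size. If vibrations can produce every unactuated force (Assumption~\ref{as_mech}), we find the exact asymptotics of both problems as $U\to\infty$ and $\epsilon\to0$.
\end{enumerate}
Throughout, $\rho$ is sufficiently small but independent of $\delta$, $\epsilon$ and $U$.

\subsection{State of the Art}
The linear problem is treated in \cite[Ch.~17]{Saberi} and solved explicitly in \cite{BA}. Krener \cite{Krener} constructs optimal nonlinear regulators by power series that start from a linear design. Theorem~\ref{thm_thr} shows when every such smooth stationary design loses at leading order. Nonlinear cheap control is studied in \cite{Seron} for transient costs.

It is classical that fast oscillations produce motion along Lie brackets and symmetric products. This underlies approximate tracking for nonholonomic systems \cite{Liu,Morin} and for mechanical systems \cite{Bullo,Martinez,Barbero}. Our controls use the same mechanism. These works show that tracking is possible, but they do not determine the least error for a given effort.

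Sharp effort estimates are known in the theory of motion planning complexity \cite{Gauthier,JeanPrandi,Motta}. There, accuracy is measured in a sub-Riemannian distance, and the input fields alone must generate the tangent space. This excludes force-controlled mechanical plants, whose input fields commute. It also excludes a residual error that has to be balanced against the cost of vibrating.

The conditions of Goh \cite{Goh} and Kelley \cite{Kelley}, and the frequency test of periodic control \cite{Bittanti}, detect that a given extremal can be improved by oscillations. Our matrix inequality is a high-frequency relative of these tests. The tests do not give the new optimum. We prove that imposing the inequality on the costate does. The Fourier argument in our lower bound is taken from compensated compactness \cite{Tartar}.

\subsection{Outline}
Section~\ref{sec_pre} introduces the assumptions and a convex limit problem. Section~\ref{sec_main} contains the three main results. Section~\ref{sec_disc} gives examples and limitations. The estimates behind the lower bounds and the construction of the small-signal control are in the appendices.

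\section{Preliminaries}\label{sec_pre}

\subsection{Mathematical Notations}
The Euclidean norm is $|\cdot|$, and $\|\cdot\|_k$ is the $L^k$ norm on the domain under consideration. We write $M^\tp$, $M^\hp$ and $M^+$ for the transpose, the conjugate transpose and the pseudoinverse. The columns of $g$ are $g_a$. In Lie derivatives and brackets, $f$ and $g_a$ stand for the fields $(f,\Ab w)$ and $(g_a,0)$. In estimates, $c$ denotes constants that do not depend on the parameter tending to its limit.

\subsection{Definitions and Basic Assumptions}

\begin{assumption}\label{as_exo}
The matrix $\Ab$ is diagonalizable over $\CZ$ and has only imaginary eigenvalues, zero included.
\end{assumption}

The closure $\cW$ of the orbit of $\wb$ is then a torus, possibly a point. Let $\cT$ be the space of real trigonometric polynomials on $\cW$, with scalar or vector values. We identify them with the signals they produce along $\wb(t)$. The time mean of a continuous function on $\cW$ is its Haar integral, and we use $\mean{\cdot}$ for this integral on $L^1(\cW)$ as well. Time derivatives of functions in $L^2(\cW)$ are understood weakly.

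\begin{assumption}\label{as_rel}
There is $r\ge1$ such that $L_gL_f^kh\equiv0$ near the origin for $0\le k\le r-2$, and $D:=L_gL_f^{r-1}h(0,0)$ has rank $m$.
\end{assumption}

For $r=1$, this only asks that $\partial_xh\,g$ has full column rank at the origin, which is generic.

Put $\xi=D^+e$. The functions $\xi,\dots,\xi^{(r-1)},w$ of $(x,w)$ can be completed to local coordinates $z=(\eta,w,\xi,\dots,\xi^{(r-1)})$ that vanish at the origin \cite[Sec.~5.1]{Isidori}. In these coordinates,
\begin{equation}\label{eq_top}
\xi^{(r)}=a_0(z)+a_1(z)u,\qquad a_0(0)=0,\quad a_1(0)=I.
\end{equation}

\begin{defn}[Coupling order]
Let $r\le j\le 2r-1$, $s=\lfloor j/2\rfloor$, $q=\lceil j/2\rceil$ and $y=(\eta,w,\xi,\dots,\xi^{(q-1)})$. We call $j$ a \emph{coupling order} if $\eta$ can be chosen such that $e$ depends only on $y$, while $\dot\eta$ depends only on $(y,\xi^{(q)})$ and is affine in $\xi^{(q)}$ if $j$ is odd.
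\end{defn}

This imposes no further restriction, because $2r-1$ is always a coupling order. If $r\ge2$ and the span of the $g_a$ is involutive, the Frobenius theorem gives $L_g\eta\equiv0$, and $2r-2$ is a coupling order. In particular, we can take $j=r$ in two cases:
\begin{itemize}
\item every plant with $r=1$;
\item every plant with $r=2$ and commuting input fields, such as a mechanical plant with configuration outputs and force directions that do not depend on the velocity.
\end{itemize}
We fix any coupling order $j$. The smallest one is the most informative.

\begin{lemma}\label{lem_nf}
The coordinate $\eta$ can be chosen such that, near $z=0$,
\begin{subequations}\label{eq_nf}
\begin{align}
u&=\xi^{(r)}+\cO\big(|z|(1+|\xi^{(r)}|)\big),\label{eq_nfu}\\
\dot\eta&=A\eta+B\xi+\Ed w+N(\xi^{(s)},\xi^{(q)})+R,\label{eq_nfeta}\\
e&=C\eta+D\xi+\Dd w+\cO(|y|^2),\label{eq_nfe}\\
R&=\cO\big(|y|^2+|y||\xi^{(s)}|+|z||\xi^{(s)}||\xi^{(q)}|\big),\label{eq_nfR}
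\end{align}
\end{subequations}
with constant matrices and a constant bilinear map $N$.
\end{lemma}
\begin{IEEEproof}
Equation \eqref{eq_top} gives \eqref{eq_nfu}. A linear term $B_k\xi^{(k)}$ in $\dot\eta$ is removed by replacing $\eta$ with $\eta-B_k\xi^{(k-1)}$. Do this for $k=q,\dots,1$. In the linearization, $u$ then does not appear in the first $r$ derivatives of $\eta$. By Assumption~\ref{as_rel}, the linear part of $e$ thus contains no derivative of $\xi$, and the coefficient of $\xi$ is $D$. For even $j$, Taylor's formula finishes the proof.

For odd $j$, write $\dot\eta=\varphi(y)+\Phi(y)\xi^{(q)}$, where $\Phi(0)=0$ and $s=q-1$. Let $y^\circ$ be $y$ with $\xi^{(s)}$ set to zero. Replace $\eta$ with $\eta-\Phi(y^\circ)\xi^{(s)}$. This keeps the linear terms and the affine structure. The new $\Phi$ vanishes on $\{\xi^{(s)}=0\}$, and Taylor's formula gives \eqref{eq_nfR}.
\end{IEEEproof}

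A \emph{mode} is a pair $(v,\omega)\in\CZ^m\times(0,\infty)$. Along $\xi=\sqrt2\re(v\exp(\iu\omega t))$, the term $N(\xi^{(s)},\xi^{(q)})$ has the mean
\[
d(v,\omega)=\omega^j\re\big(\iu^{\,q-s}N(\bar v,v)\big).
\]
For a real vector $\psi$, define $N_\psi$ by $a^\tp N_\psi b=\psi^\tp N(a,b)$, and put
\begin{equation}\label{eq_S}
S(\psi)=\begin{cases}N_\psi+N_\psi^\tp,& j\text{ even},\\ \iu\,(N_\psi-N_\psi^\tp),& j\text{ odd}.\end{cases}
\end{equation}
This matrix is Hermitian, and $2\psi^\tp d(v,\omega)=\omega^jv^\hp S(\psi)v$. Differentiating \eqref{eq_nfeta} shows that $S_{ab}=\iu\,\psi^\tp L_{[g_a,g_b]}\eta(0)$ if $j=2r-1$, and $S_{ab}=\psi^\tp L_{[g_a,[g_b,f]]}\eta(0)$ if $j=2r-2$. These are the brackets of Goh and Kelley.

Let $\mathcal C$ be the convex cone of finite sums of vectors $d(v,\omega)$. Let the columns $V_i$ of a possibly empty matrix $V$ be a basis of $\mathcal C\cap(-\mathcal C)$.

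\begin{assumption}\label{as_zero}
The Rosenbrock matrix of the linearized plant has full column rank on the imaginary axis.
\end{assumption}

\begin{assumption}\label{as_stab}
The pair $(A,[B\ \ V])$ is stabilizable.
\end{assumption}

Up to feedback, the linearized plant is the system $(C,A,B,D)$ with $r$ integrators in front of each input. Hence Assumption~\ref{as_zero} also holds for $(C,A,B,D)$, and $(C,A)$ has no unobservable imaginary eigenvalue. Likewise, the linearized plant is stabilizable exactly when $(A,B)$ is. Assumption~\ref{as_stab} is weaker than this.

\subsection{A Convex Limit Problem}
We now add the means of the modes to the linear system as extra inputs.

\begin{defn}[Plan]
A \emph{plan} consists of $\pi,\gamma\in\cT$ and finitely many modes $(v_l,\omega_l)$ with scalar envelopes $\alpha_l\in\cT$, such that
\begin{equation}\label{eq_plan}
\dot\pi=A\pi+B\gamma+\Ed\wb+\textstyle\sum_l\alpha_l^2\,d(v_l,\omega_l).
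\end{equation}
Its slow error is $e_{\mathrm s}=C\pi+D\gamma+\Dd\wb$, and its powers are
\begin{align*}
P_e&=\mean{|e_{\mathrm s}|^2+\textstyle\sum_l\alpha_l^2|Dv_l|^2},\\
P_u&=\mean{\textstyle\sum_l\alpha_l^2\omega_l^{2r}|v_l|^2}.
\end{align*}
\end{defn}

Two plans can be mixed with weights $\vartheta$ and $1-\vartheta$. To do so, average $(\pi,\gamma)$ and keep both sets of modes, with envelopes scaled by $\sqrt\vartheta$ and $\sqrt{1-\vartheta}$. Both powers are convex under mixing.

Any input $V\mu$ can be produced by modes. Write $V_i$ and $-V_i$ as finite sums of vectors $d(v,\omega)$, and give the two groups of modes the envelopes
\begin{equation}\label{eq_env}
\tau+\mu_i/(4\tau)\quad\text{and}\quad\tau-\mu_i/(4\tau),
\end{equation}
where $\tau>0$. Their squares differ by $\mu_i$.

For $\kappa>0$, we call $(\psi,\lambda)\in L^2(\cW)$ a \emph{feasible costate} if
\begin{subequations}\label{eq_co}
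\begin{gather}
\dot\psi=-A^\tp\psi-C^\tp\lambda,\qquad 0=B^\tp\psi+D^\tp\lambda,\label{eq_co1}\\
\Xi(\psi,\omega):=D^\tp D+\kappa\omega^{2r}I+\omega^jS(\psi)\succeq0\label{eq_co2}
\end{gather}
\end{subequations}
for all $\omega>0$, almost everywhere on $\cW$. Its value is
\[
J(\psi,\lambda)=\mean{2\psi^\tp\Ed\wb+2\lambda^\tp\Dd\wb-|\lambda|^2}.
\]
Equations \eqref{eq_co1} are the costate equations of \cite[Sec.~IV-A]{BA}. The nonlinearity enters only through the convex constraint \eqref{eq_co2}. For every plan and every solution of \eqref{eq_co1}, integration by parts gives
\begin{multline}\label{eq_gap}
P_e+\kappa P_u-J(\psi,\lambda)\\
=\mean{|e_{\mathrm s}-\lambda|^2}+\textstyle\sum_l\mean{\alpha_l^2\,v_l^\hp\Xi(\psi,\omega_l)v_l}.
\end{multline}

\begin{lemma}\label{lem_dual}
Under Assumptions~\ref{as_exo}, \ref{as_rel} and \ref{as_stab}, the maximum
\begin{equation}\label{eq_Pstar}
P^*(\kappa):=\max\{J(\psi,\lambda):\ (\psi,\lambda)\text{ satisfies \eqref{eq_co}}\}
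\end{equation}
exists. It equals the infimum of $P_e+\kappa P_u$ over all plans, and also the supremum of $J$ over feasible costates in $\cT$.
\end{lemma}
\begin{IEEEproof}
For $\beta\in\cT$, let $\mathcal F(\beta)$ be the infimum of $P_e+\kappa P_u$ when $\beta$ is added to the right side of \eqref{eq_plan}. By mixing, $\mathcal F$ is convex. Choose $K_0$ such that $A-[B\ V]K_0$ is Hurwitz. Take the stationary solution with $(\gamma,\mu)=-K_0\pi$, and use \eqref{eq_env} with $\tau=1$. This shows $0\le\mathcal F(\beta)\le c(1+\|\beta\|_2^2)$.

Thus $\mathcal F$ is continuous in the $L^2$ norm. By the Hahn--Banach theorem, it has a subgradient $2\psi\in L^2(\cW)$ at zero. Put $\ell(\pi,\gamma)=\mean{\psi^\tp(\dot\pi-A\pi-B\gamma)}$. For arbitrary $\pi$, $\gamma$, modes and envelopes, let $\beta$ be the defect in \eqref{eq_plan}. The subgradient inequality yields
\begin{multline}\label{eq_sub}
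\mathcal F(0)\le\|C\pi+D\gamma+\Dd\wb\|_2^2-2\ell(\pi,\gamma)+2\mean{\psi^\tp\Ed\wb}\\
+\textstyle\sum_l\mean{\alpha_l^2\,v_l^\hp\Xi(\psi,\omega_l)v_l}.
\end{multline}
The envelopes can be scaled freely, and their squares are dense in the nonnegative continuous functions. Using a countable dense set of modes, we obtain \eqref{eq_co2}.

Now omit the modes. Scaling $(\pi,\gamma)$ shows $|\ell(\pi,\gamma)|\le c\|C\pi+D\gamma\|_2$. Hence $\ell(\pi,\gamma)=\mean{\lambda^\tp(C\pi+D\gamma)}$ for some $\lambda\in L^2(\cW)$, which is \eqref{eq_co1}. The component of $\lambda$ orthogonal to all $C\pi+D\gamma$ is free. Choose it equal to that of $\Dd\wb$. We may then let $C\pi+D\gamma\to\lambda-\Dd\wb$ in \eqref{eq_sub}, and get $\mathcal F(0)\le J(\psi,\lambda)$. By \eqref{eq_gap}, the reverse inequality holds for every feasible costate.

Finally, Fej\'er means preserve the constant-coefficient equations \eqref{eq_co1} and the closed convex constraint \eqref{eq_co2}. They converge in $L^2(\cW)$, which proves the last claim.
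\end{IEEEproof}

\section{Optimal Output Regulation for\\ Nonlinear Systems}\label{sec_main}

\subsection{If the Exogenous Signals Are Small}
\ldots\,then the relevant frequency scale is
\[
\Omega=\delta^{-1/j}.
\]
A vibration of $\xi$ with amplitude $\delta$ and frequency $\Omega$ adds a power of order $\delta^2$ to the error. It also adds a mean of order $\delta^2\Omega^j=\delta$ to $\dot\eta$, which is as large as the linear terms. The input it needs has size $\delta\Omega^r\le1$.

The next two lemmas connect the plant to the limit problem. Both suppose Assumptions~\ref{as_exo}--\ref{as_stab} and are proved in Appendix~\ref{app_B}.

\begin{lemma}\label{lem_up}
Fix a plan and $\sigma,\rho>0$. For all small $\delta$, there is an admissible solution with
\[
\mean{|e|^2}\le\delta^2(P_e+\sigma),\qquad \mean{|u|^2}\le\delta^2\Omega^{2r}(P_u+\sigma).
\]
\end{lemma}

\begin{lemma}\label{lem_low}
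There is $\rho_0>0$ such that, for $0<\rho\le\rho_0$, every $\kappa>0$ and every feasible costate in $\cT$,
\[
\liminf_{\delta\to0}\delta^{-2}P(\delta,\kappa\Omega^{-2r})\ge J(\psi,\lambda).
\]
\end{lemma}

Together they give our \textbf{first main result}.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{as_exo}--\ref{as_stab} hold, let $j$ be a coupling order, and let $0<\rho\le\rho_0$. For every $\kappa>0$,
\[
\lim_{\delta\to0}\delta^{-2}P\big(\delta,\kappa\delta^{2r/j}\big)=P^*(\kappa),
\]
where $P^*(\kappa)$ is the value of the convex problem \eqref{eq_Pstar}.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem_up}, the upper limit is at most $P_e+\kappa P_u$ for every plan. By Lemma~\ref{lem_low}, the lower limit is at least $J$ for every feasible costate in $\cT$. Lemma~\ref{lem_dual} shows that the best bounds agree.
\end{IEEEproof}

\begin{coroll}\label{cor_budget}
Under the same hypotheses, for every $U>0$,
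\[
\lim_{\delta\to0}\delta^{-2}\cE\big(\delta,U\delta^{1-r/j}\big)=\sup_{\kappa>0}\big(P^*(\kappa)-\kappa U^2\big).
\]
For $j=r$, this is the small-signal solution of Problem~\ref{pb_budget} with a fixed budget.
\end{coroll}
\begin{IEEEproof}
The lower bound follows from $P(\delta,\epsilon)\le\cE(\delta,U')+\epsilon U'^2$, valid for all $U'$. For the upper bound, let $\varphi(t)$ be the infimum of $P_e$ over plans with $P_u\le t$. Replacing each mode by $(\vartheta^{-j/2}v,\vartheta\omega)$ preserves \eqref{eq_plan} and multiplies $P_u$ by $\vartheta^{2r-j}$. So $\varphi$ is finite on $(0,\infty)$. It is convex and nonincreasing, hence continuous. By Lemma~\ref{lem_up}, the upper limit is at most $\varphi(U^2)$.

Let $-\kappa\le0$ be a subgradient of $\varphi$ at $U^2$. Every plan satisfies $P_e+\kappa P_u\ge\varphi(U^2)+\kappa U^2$. For $\kappa>0$, Lemma~\ref{lem_dual} finishes the proof. For $\kappa=0$, we have $P^*(\kappa')\ge\varphi(U^2)$ for all $\kappa'>0$, and we let $\kappa'\to0$.
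\end{IEEEproof}

\begin{remark}
By \eqref{eq_gap}, a plan and a feasible costate are both optimal exactly when
\begin{equation}\label{eq_compl}
\lambda=C\pi+D\gamma+\Dd\wb,\qquad \alpha_l\,\Xi(\psi,\omega_l)v_l=0\quad\text{for all }l.
\end{equation}
Thus \eqref{eq_plan}, \eqref{eq_co} and \eqref{eq_compl} are the regulator equations of the limit problem. Vibration is used only where $\Xi$ is singular, and the null vectors give its direction. An optimal plan need not exist in $\cT$. Along every minimizing sequence of plans, however, the right side of \eqref{eq_gap} tends to zero for an optimal costate.
\end{remark}

\subsection{If the Linearization Is Stabilizable}
\ldots\,then we can compare with the linear theory. By \cite[Lemma~3, Thm.~2, Sec.~IV-A]{BA}, there are unique linear functions $\pi^y,\gamma^y,\psi^y$ of the exosystem state with the following properties. The pair $(\pi^y,\gamma^y)$ is a plan without modes, and its slow error $e^y$ makes $(\psi^y,e^y)$ a solution of \eqref{eq_co1}. The least stationary error power of the linearized plant is $\delta^2P^y$, where $P^y=\mean{|e^y|^2}$.

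By the \emph{linear design} we mean the corresponding stationary input of the linearized plant, plus a stabilizing linear feedback of the deviation from its stationary state. Define
\begin{equation}\label{eq_kc}
\kappa_{\mathrm c}=\sup_{t\ge0,\ \omega>0}\omega^{-2r}\lambda_{\max}\big(-\omega^jS(\psi^y(t))-D^\tp D\big).
\end{equation}
Since $D^\tp D\succ0$ and $j<2r$, we have $0\le\kappa_{\mathrm c}<\infty$. Our \textbf{second main result} identifies this number as the threshold.

\begin{theorem}\label{thm_thr}
Let Assumptions~\ref{as_exo}--\ref{as_zero} hold, let the linearized plant be stabilizable, and let $0<\rho\le\rho_0$. Then
\begin{equation}\label{eq_dist}
P^*(\kappa)=P^y-\min\big\{\|\lambda-e^y\|_2^2:\ (\psi,\lambda)\text{ satisfies \eqref{eq_co}}\big\}
\end{equation}
for every $\kappa>0$. As $\delta\to0$, the following statements hold.
\begin{enumerate}
\item[a)] If $\epsilon\to0$ and $\epsilon\ge\kappa\delta^{2r/j}$ for a fixed positive $\kappa\ge\kappa_{\mathrm c}$, then $\delta^{-2}P(\delta,\epsilon)\to P^y$. The linear design attains this limit.
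\item[b)] If $\epsilon\le\kappa\delta^{2r/j}$ for a fixed $\kappa\in(0,\kappa_{\mathrm c})$, then $\limsup\delta^{-2}P(\delta,\epsilon)\le P^*(\kappa)<P^y$.
\item[c)] Admissible solutions with $\mean{|u|^2}=o(\delta^{2-2r/j})$ satisfy $\liminf\delta^{-2}\mean{|e|^2}\ge P^y$.
\end{enumerate}
Moreover, $\kappa_{\mathrm c}>0$ if and only if $S(\psi^y(t))$ has a negative eigenvalue for some $t$.
\end{theorem}
\begin{IEEEproof}
Applying \eqref{eq_gap} to the plan $(\pi^y,\gamma^y)$ gives \eqref{eq_dist}. In \eqref{eq_co1}, $\lambda$ determines $\psi$, by the Hautus test for $(A,B)$ applied to each Fourier coefficient. Hence $P^*(\kappa)=P^y$ exactly when $\psi^y$ satisfies \eqref{eq_co2}, that is, when $\kappa\ge\kappa_{\mathrm c}$.

Since $P$ is nondecreasing in $\epsilon$, Theorem~\ref{thm_main} gives b) and the lower bound in a). Start the linear design at its stationary state. By exponential stability, the nonlinear solution stays within $\cO(\delta^2)$ of the linear one. Thus $e=\delta e^y+\cO(\delta^2)$ and $u=\cO(\delta)$, which proves a). For c), apply Theorem~\ref{thm_main} with any $\kappa>\kappa_{\mathrm c}$ and note that the input term is $o(\delta^2)$. The last claim follows from \eqref{eq_kc}.
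\end{IEEEproof}

\begin{remark}
Part c) covers every stationary input $u=\gamma(w)$ with a fixed Lipschitz map $\gamma$ and $\gamma(0)=0$. Below the threshold, this classical structure is therefore suboptimal at leading order.
\end{remark}

\begin{remark}
Let $r=1$, $m\ge2$ and $\psi^y\not\equiv0$. The spectrum of $S$ is symmetric about zero. So $\kappa_{\mathrm c}=0$ only if $\psi^y(t)^\tp L_{[g_a,g_b]}\eta(0)=0$ for all $a$, $b$ and $t$. This is a nontrivial linear condition on the first derivatives of $g$, which do not enter the linearization. Among the plants with this linearization, the failure seen in \eqref{eq_ex} is thus generic.
\end{remark}

\subsection{If the Plant Is Mechanical and the Reference Is Large}\label{sec_mech}
\ldots\,then the same method applies for large budgets. In this subsection, $w=\wb$, and $e\in\RZ^p$ is the deviation of the whole configuration from its reference. The plant is
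\begin{equation}\label{eq_mech}
\ddot e=b(e,\dot e,w)+G(e,w)u.
\end{equation}
Here $b$ and $G$ are smooth, $b$ is a polynomial of degree at most two in $\dot e$, and $G$ has rank $m$. We suppose that $\Theta G=0$ for a smooth $(p-m)\times p$ matrix $\Theta(e,w)$ of full rank. Admissibility now requires only $|e|\le\rho$, and we write $P(\epsilon)$ and $\cE(U)$.

A subscript $0$ denotes evaluation at $e=0$. The derivative of the unactuated momentum $\eta=\Theta\dot e$ does not contain $u$:
\begin{equation}\label{eq_mom}
\dot\eta=-F(w)+b_1(w)\dot e+\widetilde N_w(\dot e)+\cO\big(|e|(1+|\dot e|^2)\big),
\end{equation}
with $\widetilde N_w$ quadratic. The vector $F=-\Theta_0b(0,0,w)$ is the force that is missing for exact tracking. For $v\in\RZ^m$, put $N_w(v)=\widetilde N_w(G_0v)$. This map describes the symmetric products used in \cite{Bullo,Martinez}.

\begin{assumption}\label{as_mech}
For each $w\in\cW$, every vector in $\RZ^{p-m}$ is a finite sum of values of $N_w$.
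\end{assumption}

The cost of the missing force is
\[
\Gamma(w)=\inf\Big\{\sum\nolimits_l|v_l|\,|G_0v_l|:\ \sum\nolimits_lN_w(v_l)=F(w)\Big\}.
\]
This is the gauge at $F(w)$ of the convex hull of $\{N_w(v):|v||G_0v|\le1\}$. The hull is compact, varies continuously with $w$, and has zero in its interior by Assumption~\ref{as_mech}. Hence $\Gamma$ is continuous. We can now state our \textbf{third main result}.

\begin{theorem}\label{thm_mech}
For the plant \eqref{eq_mech}, let Assumptions~\ref{as_exo} and \ref{as_mech} hold, and let $\rho>0$ be sufficiently small. Then
\[
\lim_{\epsilon\to0}\frac{P(\epsilon)}{\sqrt\epsilon}=2\mean{\Gamma},\qquad
\lim_{U\to\infty}U\sqrt{\cE(U)}=\mean{\Gamma}.
\]
\end{theorem}
\begin{IEEEproof}
Put $\Omega=\epsilon^{-1/4}$, $\xi=G_0^+e$ and $\zeta=\Theta_0e$. Then $e=G_0\xi+\Theta_0^+\zeta$ is an orthogonal sum. Fix $\sigma>0$.

\emph{Lower bound.} There is a smooth $\psi$ on $\cW$ with
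\[
-\psi^\tp F\ge\Gamma-\sigma,\qquad -\psi^\tp N_w(v)\le|v||G_0v|\quad\text{for all }v.
\]
Indeed, at each point take a supporting functional of the gauge and shrink it slightly. It then works in a neighborhood, and a partition of unity joins these choices. It follows that
\begin{equation}\label{eq_msym}
|G_0v|^2+\omega^4|v|^2+2\omega^2\psi^\tp N_w(v)\ge0.
\end{equation}

We need only consider solutions with cost $\cO(\Omega^{-2})$. Divide time into unit windows. Call a window good if $\int(\Omega^2|e|^2+\Omega^{-2}|u|^2)\le K$ on it. The other windows have upper density at most $c/K$. Take any sequence of good windows with $\Omega\to\infty$, shifted to $[0,1]$. After passing to a subsequence, $w$ converges uniformly with all derivatives.

For a smooth cutoff $\chi_1$ supported in $(0,1)$, integration by parts in \eqref{eq_mech} gives
\[
\|\chi_1\dot e\|_2^2\le c_0\rho\|\chi_1\dot e\|_2^2+c\big(1+\|e\|_2\|u\|_2+\|\chi_1\dot e\|_2\big),
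\]
where $c_0$ depends only on the plant. Let $c_0\rho<1$. On each compact subinterval of $(0,1)$, $\|\dot e\|_2$ is then bounded. We work on such a subinterval.

Integrating the derivatives of $|e|^2$ and $|\dot e|^2$ gives $\|e\|_\infty\to0$ and $\|\dot e\|_\infty^2\le c(\Omega+\|\dot e\|_\infty)$. Hence $\|b\|_2=\cO(\Omega^{1/2})$, and $\ddot e=G_0u+o(\Omega)$ in $L^2$. Therefore $\ddot\xi=u+o(\Omega)$ and $\ddot\zeta=o(\Omega)$. Since $\|\zeta\|_2=\cO(1/\Omega)$, interpolation gives $\dot\zeta\to0$ in $L^2$.

Consequently, $\dot e-G_0\dot\xi\to0$ and $\eta\to0$ in $L^2$, while $\dot e\to0$ weakly. Test \eqref{eq_mom} with $\chi^2\psi$, where $0\le\chi\le1$ is a smooth cutoff supported in the subinterval. This gives
\[
\textstyle\int\chi^2\psi^\tp\big(N_w(\dot\xi)-F\big)\to0.
\]
By \eqref{eq_msym}, Lemma~\ref{lem_fourier} applies with $X=\Omega\xi$, $\overline X=0$, $r=j=2$, $\kappa=1$ and the limiting coefficients. We obtain
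\[
\textstyle\int_0^1(\Omega^2|e|^2+\Omega^{-2}|u|^2)\ge2\int_0^1\chi^2(\Gamma-\sigma)-o(1).
\]
The sequence was arbitrary, so this holds uniformly over good windows. Average over the windows, using that $\Gamma$ is bounded. Then let $\chi\to1$, $\sigma\to0$ and $K\to\infty$. This proves $\liminf P(\epsilon)/\sqrt\epsilon\ge2\mean{\Gamma}$.

\emph{Upper bound.} At $w^\circ\in\cW$, take a nearly optimal representation of $F(w^\circ)$ with nonzero $v_l$. By Assumption~\ref{as_mech}, we can add terms of arbitrarily small cost whose values sum to zero and span $\RZ^{p-m}$. Put $\omega_l^2=|G_0v_l|/|v_l|$, evaluated at $w^\circ$. Because the values span, the equation
\begin{equation}\label{eq_rep}
\textstyle\sum_l\alpha_l(w,\mu)^2N_w(v_l)=F(w)+\mu
\end{equation}
has a smooth solution near $(w^\circ,0)$ with $\alpha_l(w^\circ,0)=1$.

Cover $\cW$ by finitely many small neighborhoods of this kind. Multiply their envelopes by smooth functions whose squares form a subordinate partition of unity. Perturb the frequencies slightly to make them distinct. Then \eqref{eq_rep} holds on all of $\cW$ for $|\mu|\le\mu_0$, with some $\mu_0>0$. At $\mu=0$, both $\sum_l\alpha_l^2\omega_l^{-2}|G_0v_l|^2$ and $\sum_l\alpha_l^2\omega_l^2|v_l|^2$ are at most $\Gamma+\sigma$.

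For small $|e|$, the matrix $G_0^+G$ is invertible, and $(\xi,\dot\xi,\zeta,\eta)$ are state coordinates. We can thus choose $u$ and the initial state such that
\[
\xi=\frac{\sqrt2}{\Omega}\sum_l\frac{\alpha_l(w,\mu)}{\omega_l}\,v_l\sin(\omega_l\Omega t),
\]
where $\mu$ is specified below. As long as $|e|\le\rho$, $|\mu|\le\mu_0$ and $|\eta|,|\dot\mu|\le1$, we have
\[
\dot e=\sqrt2\,G_0\textstyle\sum_l\alpha_lv_l\cos(\omega_l\Omega t)+\cO(|\eta|+|\zeta|+\Omega^{-1}).
\]
Insert this into \eqref{eq_mom}. By \eqref{eq_rep}, the main part is $\mu$ plus finitely many terms $a(w,\mu)\cos(\omega'\Omega t)$ with $\omega'\ne0$. Let $\tilde\eta$ be $\eta$ minus the corresponding terms $a(w,\mu)\sin(\omega'\Omega t)/(\omega'\Omega)$. Then
\begin{align*}
\dot\zeta&=\tilde\eta+\cO(|\zeta|+\Omega^{-1}),\\
\dot{\tilde\eta}&=\mu+\cO(|\tilde\eta|+|\zeta|+\Omega^{-1}).
\end{align*}
For $k\ge1$, set $\ddot\mu=-k^4\zeta-4k^3\tilde\eta-6k^2\mu-4k\dot\mu$. The vector $Z=(\zeta,\tilde\eta/k,\mu/k^2,\dot\mu/k^3)$ satisfies $\dot Z=kA_1Z+\cO(|Z|+\Omega^{-1})$. Here $A_1$ is a fixed Hurwitz matrix, and the constant is independent of $k$.

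For large $k$ and $Z(0)=0$, this gives $|Z|\le c/(k\Omega)$. For fixed $k$ and large $\Omega$, the bounds assumed above therefore hold for all time, and $\mu,\dot\mu,\ddot\mu\to0$ uniformly. Since $u=\ddot\xi+\cO(1)$, choosing first $k$ and then $\Omega$ large gives
\[
\Omega^2\mean{|e|^2}\le\mean{\Gamma}+2\sigma,\qquad \Omega^{-2}\mean{|u|^2}\le\mean{\Gamma}+2\sigma.
\]
This proves the first limit. The choice $\Omega^2=U^2/(\mean{\Gamma}+2\sigma)$ proves the upper bound in the second. If $\mean{\Gamma}>0$, its lower bound follows from $\cE(U)\ge P(\epsilon)-\epsilon U^2$ with $\sqrt\epsilon=\mean{\Gamma}/U^2$. Otherwise the lower bound is trivial.
\end{IEEEproof}

\section{Discussion}\label{sec_disc}

\subsection{The Introductory Example}
For \eqref{eq_ex}, we have $r=j=1$ and $\wb=1$. The costate is a constant $\psi$, with $J=-2\psi-\psi^2$, and \eqref{eq_co2} reads $|\psi|\le\sqrt\kappa$. Hence $\kappa_{\mathrm c}=1$, and $P^*(\kappa)=2\sqrt\kappa-\kappa$ for $\kappa\le1$. Corollary~\ref{cor_budget} gives the limit $1/(1+U^2)$. So the circular motion from the introduction is asymptotically optimal.

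\subsection{A Spacecraft With a Failed Actuator}
Let $e\in\RZ^3$ be the attitude of a rigid body in exponential coordinates, and let $\nu$ be its angular velocity. The inputs are the torques about two principal axes, divided by the moments of inertia. The third axis obeys $\dot\nu_3=k_0\nu_1\nu_2+\delta\wb_1$ with $k_0\neq0$.

Here $r=j=2$ and $\eta=(e_3,\nu_3)$. The linearization is not stabilizable, but Assumptions~\ref{as_zero} and \ref{as_stab} hold. Eliminating the other costate components gives
\[
P^*(\kappa)=\max\big\{\mean{2\psi_2\wb_1-\ddot\psi_2^{\,2}}:\ |\psi_2|\le2\sqrt\kappa/|k_0|\big\}.
\]
For the constant disturbance $\wb_1=1$, the error of the linearized model is unbounded. For the nonlinear model, the least root-mean-square error is $(2+o(1))\delta/(|k_0|U)$ as $\delta\to0$.

\subsection{A Planar Underwater Vehicle}
Let $e$ be the error in position and heading. Let $\nu_1,\nu_2,\nu_3$ be the surge, sway and yaw velocities, and let the inputs be normalized to accelerations in surge and yaw. With linear damping, the sway equation is $m_2\dot\nu_2=-m_1\nu_1\nu_3-k_2\nu_2$.

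The matrix $G$ has orthonormal columns, and $N_w(v)=-m_1v_1v_2$ for $v=(v_1,v_2)$. Along a reference with body velocity $\bar\nu$, the missing sway force is $F=m_2\dot{\bar\nu}_2+m_1\bar\nu_1\bar\nu_3+k_2\bar\nu_2$. Theorem~\ref{thm_mech} gives
\[
\lim_{U\to\infty}U\sqrt{\cE(U)}=2\mean{|F|}/m_1.
\]
The accuracy is thus set by the mean absolute value of the missing force.

\subsection{If the Actuators Have a Lag}
The frequencies of our controls grow without bound, and the effect depends on this. Suppose $j=r$, and put a first-order lag in front of each input. The new plant has relative degree $r+1$ and, with the same $\eta$, coupling order $r+1$ with $N=0$. Under the hypotheses of Theorem~\ref{thm_thr}, its small-signal optimum at a fixed budget is $P^y$ again. Our results describe models in which power limits the accuracy and bandwidth does not.

\subsection{What Remains Open}
Theorem~\ref{thm_main} gives only upper bounds when $\epsilon=o(\delta^{2r/j})$. In particular, it does not determine the limit at a fixed budget if the smallest coupling order exceeds $r$. We have not treated unequal relative degrees or input saturation. The controls use the model and measurements of $x$ and $w$.

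\section{Conclusion}
For under-actuated plants that satisfy Assumptions~\ref{as_exo}--\ref{as_stab}, we determined the small-signal optimum at the critical input scale. It is given by the linear costate equations and one matrix inequality that contains the quadratic terms of the plant. For a stabilizable linearization, this inequality decides whether the design of \cite{BA} is asymptotically optimal at that scale, and it measures the loss otherwise. For mechanical plants that satisfy Assumption~\ref{as_mech}, the same method gives the asymptotic trade-off between accuracy and input power along references of any size.

\appendices
\section{}\label{app_A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

For a function $X$, write $X_k=\Omega^{-k}X^{(k)}$. On any interval of length at least $1/\Omega$, the rescaled Sobolev inequalities give
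\begin{equation}\label{eq_sob}
\|X_k\|_2+\Omega^{-1/2}\|X_k\|_\infty\le c\big(\|X\|_2+\|X_r\|_2\big),\quad 0\le k<r,
\end{equation}
where $c$ does not depend on the interval.

\begin{lemma}\label{lem_fourier}
Let $Q(t)=Q(t)^\tp$ and $M(t)$ be continuous real matrices on a compact interval. Form $S(t)$ from $M(t)$ as in \eqref{eq_S}, and suppose $Q+\kappa\omega^{2r}I+\omega^jS\succeq0$ for all $t$ and $\omega>0$. Consider a sequence with $\Omega\to\infty$ and $\|X\|_2+\|X_r\|_2$ bounded. For every fixed $\overline X\in L^2$ and every smooth $\chi$ supported in the interior,
\begin{multline*}
\liminf\int\chi^2\Big((X-\overline X)^\tp Q(X-\overline X)\\
+\kappa|X_r|^2+2X_s^\tp MX_q\Big)\ge0.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq_sob}, all $X_k$ with $k\le r$ are bounded in $L^2$. For $k\ge1$, they tend weakly to zero. By density, we may assume that $\overline X$ is smooth. Replacing $X$ by $X-\overline X$ then changes the last two terms by $o(1)$. So let $\overline X=0$.

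Write $\chi^2=\sum_i\chi_i^2$ with finitely many smooth $\chi_i$ of small support. Freeze $Q$ and $M$ on each support. The resulting error is uniformly small if the supports are small. For a fixed partition, $(\chi_iX)_k=\chi_iX_k+\cO(1/\Omega)$ in $L^2$.

It remains to consider the frozen form on $\chi_iX$. By Plancherel's theorem, its symbol at frequency $\omega\Omega$ is $Q+\kappa\omega^{2r}I+\omega^jS$. This is positive semidefinite for $\omega>0$, and for $\omega<0$ by complex conjugation.
\end{IEEEproof}

\begin{lemma}\label{lem_apriori}
Let Assumptions~\ref{as_exo}--\ref{as_zero} hold. There is $\rho_0>0$ with the following property for $\rho\le\rho_0$. If admissible solutions satisfy $\mean{|e|^2+\Omega^{-2r}|u|^2}=\cO(\delta^2)$ as $\delta\to0$, then $X=\xi/\delta$ and $H=\eta/\delta$ satisfy
\[
\mean{|X|^2+|X_r|^2+|H|}=\cO(1).
\]
\end{lemma}
\begin{IEEEproof}
Let $\delta\le\rho$, $n_k=\mean{|\xi^{(k)}|^2}^{1/2}$ and $n_\eta=\mean{|\eta|}$. These numbers are finite for $k\le r$. We have $n_0\le c\delta$ and $|\eta|\le c\rho$. By \eqref{eq_top},
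\[
n_r\le c\Big(\delta\Omega^r+\sqrt{n_\eta}+\textstyle\sum_{k<r}n_k\Big).
\]
By \eqref{eq_sob}, $n_k\le c\Omega^k(n_0+\Omega^{-r}n_r)$. For large $\Omega$, it follows that
\begin{equation}\label{eq_nk}
n_k\le c\Omega^k\big(\delta+\Omega^{-r}\sqrt{n_\eta}\big),\qquad 0\le k\le r.
\end{equation}

By Assumption~\ref{as_zero}, some matrix $A-LC$ has no imaginary eigenvalue. Integrate its stable part forward and its unstable part backward on $[0,T]$. Since $\eta$ is bounded, letting $T\to\infty$ gives
\[
n_\eta\le c\mean{|\dot\eta-A\eta|+|C\eta|}.
\]
By \eqref{eq_nf}, the integrand is at most
\begin{equation}\label{eq_pt}
c\big(|e|+\delta+|y|^2+|\xi^{(s)}|^2+|\xi^{(s)}||\xi^{(q)}|\big).
\end{equation}
Use $|\eta|^2\le c\rho|\eta|$ and \eqref{eq_nk}. Since $2s\le j$, $2q-2<j$ and $s+q=j$, we obtain
\[
n_\eta\le c_0\rho\,n_\eta+c\big(\delta+\Omega^j\delta^2+\Omega^{j-2r}n_\eta\big),
\]
where $c_0$ depends only on the plant and $\wb$. Choose $\rho_0$ such that the normal form is valid and $c_0\rho_0\le1/2$. As $\Omega^j\delta=1$ and $j<2r$, we get $n_\eta=\cO(\delta)$. Now \eqref{eq_nk} finishes the proof.
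\end{IEEEproof}

\section{}\label{app_B}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_up}]
Add to the plan the modes with envelopes \eqref{eq_env}, where $\mu$ will be a feedback variable. Fix $\tau$ so small that, at $\mu=0$, they add less than $\sigma/2$ to each power.

Put $\theta=(\tilde\gamma,\mu)$ with $\tilde\gamma\in\RZ^m$. By Assumption~\ref{as_stab} and the Hautus test, the system $\dot{\tilde\eta}=A\tilde\eta+[B\ V]\theta$ with input $\theta^{(r)}$ is stabilizable. Choose a stabilizing feedback
\[
\theta^{(r)}=-K_1Z,\qquad Z=(\tilde\eta,\theta,\dots,\theta^{(r-1)}),
\]
and let $A_1$ be its closed-loop matrix.

Apply this feedback with $\tilde\eta=\eta/\delta-\pi$ and $Z(0)=0$. Using \eqref{eq_top}, choose the input and the initial state such that
\[
\xi=\delta\Big(\gamma+\tilde\gamma+\sqrt2\textstyle\sum_l\alpha_l\re\big(v_l\exp(\iu\Omega_lt)\big)\Big),
\]
where $\Omega_l=\omega_l\Omega+l\sqrt\Omega$. The second term of $\Omega_l$ separates modes that have equal $\omega_l$.

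As long as $|Z|\le1$, the envelopes and $\gamma+\tilde\gamma$ have bounded derivatives up to order $r$. For $1\le k\le r$, therefore,
\[
\frac{\xi^{(k)}}{\delta\Omega^k}=\sqrt2\sum_l\alpha_l\re\big((\iu\omega_l)^kv_l\exp(\iu\Omega_lt)\big)+\cO(\Omega^{-1/2}).
\]
Hence $|y|=\cO(\delta\Omega^{q-1})$ and $|z|=\cO(\delta\Omega^{r-1})=o(1)$, where we use $j\ge r$. The remainders in \eqref{eq_nfeta} and \eqref{eq_nfe} are $o(\delta)$, uniformly in time.

Moreover, $N(\xi^{(s)},\xi^{(q)})/\delta$ equals $\sum_l\alpha_l^2d(v_l,\omega_l)+o(1)$ plus finitely many terms $a(t)\exp(\iu\Omega't)$. In these terms, $a$ and $\dot a$ are bounded and $|\Omega'|\to\infty$. By \eqref{eq_plan} and \eqref{eq_env}, $\dot Z-A_1Z$ consists only of such oscillating terms and $o(1)$.

Variation of constants and one integration by parts give $|Z|=o(1)$ uniformly in time. So $|Z|$ never reaches one, and the solution is global and admissible. By \eqref{eq_nfu} and \eqref{eq_nfe}, $\mean{|e|^2}/\delta^2$ and $\mean{|u|^2}/(\delta\Omega^r)^2$ converge to the powers of the enlarged plan at $\mu=0$.
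\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_low}]
We may assume $J=J(\psi,\lambda)>0$ and restrict attention to solutions with cost $\cO(\delta^2)$. Take $\rho_0$, $X$ and $H$ from Lemma~\ref{lem_apriori}. Fix $K,T\ge1$, and divide time into windows of length $T$. Call a window good if
\[
\textstyle\int\big(|X|^2+|X_r|^2+|H|\big)\le KT
\]
on it. The other windows have upper density at most $c/K$, with $c$ independent of $T$. Consider any sequence of good windows with $\delta\to0$, shifted to $[0,T]$.

\emph{Step 1: The remainders vanish.} By \eqref{eq_sob}, $\|\xi^{(k)}\|_2\le c\delta\Omega^k$ for $k\le r$, and $\|\xi^{(k)}\|_\infty\le c\delta\Omega^{k+1/2}$ for $k<r$. Using $|\eta|^2\le c|\eta|$ in \eqref{eq_nfeta} and \eqref{eq_nfR}, we find that $\|\dot H\|_1$ is bounded. So $H$ is bounded in $L^\infty$ and precompact in $L^2$. Consequently,
\begin{align*}
\|y\|_2&\le c\delta\Omega^{q-1},& \|y\|_\infty&\le c\delta\Omega^{q-1/2},\\
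\|z\|_2&\le c\delta\Omega^{r-1},& \|z\|_\infty&\le c\Omega^{-1/2}.
\end{align*}
Pass to a subsequence along which $H\to\overline H$ strongly and $X\to\overline X$ weakly in $L^2$. We may also assume that the shifted exosystem signals converge uniformly. Denote their limit by $\wb$, and evaluate $\psi$ and $\lambda$ along it. Since $\delta\Omega^j=1$ and $j\ge2q-1$, \eqref{eq_nf} gives
\begin{align*}
\dot H&=AH+BX+\Ed\wb+N(X_s,X_q)+o(1)&&\text{in }L^1,\\
e/\delta&=\bar e+D(X-\overline X)+o(1)&&\text{in }L^2,\\
u/(\delta\Omega^r)&=X_r+o(1)&&\text{in }L^2,
\end{align*}
where $\bar e=C\overline H+D\overline X+\Dd\wb$.

\emph{Step 2: A bound on one window.} Let $\chi(t)=\chi_0(t/T)$, where $0\le\chi_0\le1$ is smooth and supported in $(0,1)$. Put
\[
\mathcal J=\delta^{-2}\textstyle\int_0^T\big(|e|^2+\kappa\Omega^{-2r}|u|^2\big).
\]
The cross term between $\bar e$ and $D(X-\overline X)$ vanishes in the limit. Lemma~\ref{lem_fourier} with $Q=D^\tp D$ and $M=N_\psi$ therefore gives
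\[
\mathcal J\ge\textstyle\int\chi^2\big(|\bar e|^2-2\psi^\tp N(X_s,X_q)\big)-o(1).
\]
By \eqref{eq_co1}, up to $o(1)$ in $L^1$,
\[
\tfrac{d}{dt}(\psi^\tp H)=-\lambda^\tp(CH+DX)+\psi^\tp\Ed\wb+\psi^\tp N(X_s,X_q).
\]
Multiply by $2\chi^2$, integrate by parts, and eliminate the term with $N$. Using $|\bar e|^2-2\lambda^\tp\bar e\ge-|\lambda|^2$, we obtain
\begin{multline*}
\liminf\mathcal J\ge\textstyle\int\chi^2\big(2\psi^\tp\Ed\wb+2\lambda^\tp\Dd\wb-|\lambda|^2\big)\\
+2\textstyle\int\frac{d}{dt}(\chi^2)\,\psi^\tp\overline H.
\end{multline*}
The bracket is a trigonometric polynomial with mean $J$. So the first integral is $TJ\int_0^1\chi_0^2+\cO(1)$, uniformly in $T$ and in the initial point on $\cW$. The second integral is $\cO(K)$, because $\|\overline H\|_1\le KT$.

\emph{Step 3: Averaging.} The sequence of windows was arbitrary. Thus, for small $\delta$, every good window satisfies
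\[
\mathcal J/T\ge J\textstyle\int_0^1\chi_0^2-c_1K/T,
\]
where $c_1$ does not depend on $K$ or $T$. The other windows have nonnegative cost. Average over all windows and let $\delta\to0$. Then let $T\to\infty$, $K\to\infty$ and $\int_0^1\chi_0^2\to1$, in this order.
\end{IEEEproof}

\begin{thebibliography}{18}
\bibitem{Barbero} M. Barbero-Li\~n\'an and M. Sigalotti, ``High-order sufficient conditions for configuration tracking of affine connection control systems,'' \emph{Syst. Control Lett.}, vol.~59, 2010.
\bibitem{BA} S. Bernhard and J. Adamy, ``Optimal output regulation for square, over-actuated and under-actuated linear systems,'' arXiv:1810.12231, 2018.
\bibitem{Bittanti} S. Bittanti, G. Fronza, and G. Guardabassi, ``Periodic control: A frequency domain approach,'' \emph{IEEE Trans. Autom. Control}, vol.~18, 1973.
\bibitem{Bullo} F. Bullo, ``Averaging and vibrational control of mechanical systems,'' \emph{SIAM J. Control Optim.}, vol.~41, 2002.
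\bibitem{Gauthier} J.-P. Gauthier and V. Zakalyukin, ``On the motion planning problem, complexity, entropy, and nonholonomic interpolation,'' \emph{J. Dyn. Control Syst.}, vol.~12, 2006.
\bibitem{Goh} B. S. Goh, ``Necessary conditions for singular extremals involving multiple control variables,'' \emph{SIAM J. Control}, vol.~4, 1966.
\bibitem{Isidori} A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed. Springer, 1995.
\bibitem{IB} A. Isidori and C. I. Byrnes, ``Output regulation of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~35, 1990.
\bibitem{JeanPrandi} F. Jean and D. Prandi, ``Complexity of control-affine motion planning,'' \emph{SIAM J. Control Optim.}, vol.~53, 2015.
\bibitem{Kelley} H. J. Kelley, ``A second variation test for singular extremals,'' \emph{AIAA J.}, vol.~2, 1964.
\bibitem{Krener} A. J. Krener, ``The construction of optimal linear and nonlinear regulators,'' in \emph{Systems, Models and Feedback: Theory and Applications}. Birkh\"auser, 1992.
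\bibitem{Liu} W. Liu, ``An approximation algorithm for nonholonomic systems,'' \emph{SIAM J. Control Optim.}, vol.~35, 1997.
\bibitem{Martinez} S. Mart\'inez, J. Cort\'es, and F. Bullo, ``Analysis and design of oscillatory control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.
\bibitem{Morin} P. Morin and C. Samson, ``Practical stabilization of driftless systems on Lie groups: The transverse function approach,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.
\bibitem{Motta} M. Motta and D. Prandi, ``Asymptotics of motion planning complexity for control-affine systems,'' arXiv:2511.17130, 2025.
\bibitem{Saberi} A. Saberi, A. A. Stoorvogel, and P. Sannuti, \emph{Control of Linear Systems with Regulation and Input Constraints}. Springer, 2000.
\bibitem{Seron} M. M. Seron, J. H. Braslavsky, P. V. Kokotovi\'c, and D. Q. Mayne, ``Feedback limitations in nonlinear systems: From Bode integrals to cheap control,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
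\bibitem{Tartar} L. Tartar, ``Compensated compactness and applications to partial differential equations,'' in \emph{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol.~IV}. Pitman, 1979.
\end{thebibliography}

\end{document}
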